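\documentclass[runningheads, orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsfonts, hyperref}
\usepackage{cite}
\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\newtheorem{assumption}{Assumption}
\begin{document}
\title{Network inference with varifold distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study the reconstruction of a cellular process whose lineages may converge or run through cycles, from the squared varifold distances between the past trajectories of its cells. On a tree, these distances approximate a shortest-path distance. On a network, they are not even a function of the positions of the cells, and the number of possible trajectories can be exponential. We give two polynomial-time algorithms that recover the network from the distance matrix alone. The first applies to any finite network, provided that the $N$ cells are sampled at all stages of their life, with a density bounded above and below, and that they mix at every node. If the distances are within $\eta$ of their small-bandwidth limit and $\eta+\log N/N$ is small, then with high probability it returns the exact undirected topology, together with the lengths and the cell positions up to $O(\eta+\log N/N)$. The constants are polynomial in the size of the network and in the bounds of the model. The dynamics need not be Markovian, and the mixing condition is necessary. The second algorithm applies to acyclic networks of which only the root and terminal cells are observed. If the sample is rich in a sense that we define, and the error is polynomially small, it recovers the network up to the ambiguity inherent in such data. For Markovian lineages in which no edge or possible pair of edges is rare, polynomially many cells form a rich sample.
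\keywords{varifold \and network \and effective resistance \and single-cell.}
\end{abstract}

\section{Introduction}
Single-cell RNA sequencing measures the expression of thousands of genes in each cell of a sample, but only once, since the cell does not survive the measurement. Trajectory inference aims at recovering from such a snapshot the process that the cells were undergoing \cite{saelens}. RNA velocity \cite{lamanno} adds to each expression profile an estimate of its time derivative, and following the resulting vector field backward assigns to each cell a curve, which we call its history. Maignant, Conrad and von Tycowicz \cite{mct} proposed to compare histories as oriented varifolds \cite{kaltenmark}. They proved that on a suitably embedded tree, the squared varifold distance is asymptotically a shortest-path distance, so that the distance-based methods of phylogenetics \cite{buneman,atteson} apply. Their subsequent paper on the method VeloTree \cite{velotree} ends with two open problems: to infer the weights of the edges, and to adapt distance-based inference to topologies other than trees, especially cyclic ones. Such topologies arise whenever cells cycle or reach one state by several routes.

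The second problem is not a perturbation of the tree case. Two cells in the same state are far apart if they reached it by different routes. Their dissimilarity grows like $k^2$ if one of them went around a cycle $k$ more times than the other. Moreover, after a few dozen successive splits and merges, a sample of realistic size may contain no two cells with the same route, and then the small entries of the matrix no longer connect neighboring cells.

We solve both problems in the setting of \cite{mct}, where the histories are taken as given. Theorem~\ref{thm:snapshot} concerns cells observed at all stages of their life. Under a mixing condition that is also necessary, it recovers an arbitrary network as an undirected metric graph from polynomially many cells, with an error linear in the error on the distances. The idea is that the effect of the route lies in a space of low dimension, and can be cancelled by a linear combination that gives a small weight to every cell. A difference in position cannot be cancelled in this way. Theorem~\ref{thm:terminal} is the counterpart for acyclic networks of the reconstruction of a tree from its leaves. It uses the root and a sufficiently rich sample of terminal cells, and observes no intermediate state.

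The earlier results that we know of use other data and restrict either the network or the input. In phylogenetics, shortest distances between taxa determine certain classes of tree-child networks \cite{bordewich}, while average distances identify the main features of level-1 networks and already fail at level 2 \cite{xuane}. In network tomography, overlaps of routes determine the graph under conditions that include a single route for each source and receiver, the routes from one source forming a tree \cite{berkolaiko}. Methods for metric graph reconstruction \cite{aanjaneya,lecci} start from positions or from an approximation of the path distance, which is what we lack. Theorem~\ref{thm:terminal} amounts to factoring a Gram matrix into binary vectors. Kueng and Tropp \cite{kueng} do so for noiseless matrices under a condition, Schur independence, that fails as soon as two edges exclude each other. For a chain of independent binary choices, the problem is that of learning a linear image of a cube \cite{frieze}. Finally, the Torelli theorem for graphs \cite{caporaso,suwagner} describes what the lattice of integer flows determines, and the reconstruction method of \cite{chua} relies on sums with exponentially many terms.

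The next section describes the problem and our assumptions. The third section identifies the limit of varifold distances on a network. The fourth and fifth sections each state and prove one of the two theorems.

\section{Description of the problem}
A \emph{network} is a finite directed graph $G=(V,E,r)$ in which every node can be reached from the root $r$. Parallel edges and directed cycles are allowed, and loops are to be subdivided. Each edge $e$ is realized as a simple regular $C^2$ arc in $\bR^n$ from its tail to its head, and two distinct edges share finitely many points. We write $\ell_e$ for the length of $e$. Gluing the edges at the nodes gives a metric graph $\Gamma$, with length element $d\ell$ and undirected shortest-path distance $d$.

The \emph{history} of a cell $i$ is a directed walk from the root to a point $x_i\in\Gamma$, which may lie inside an edge. Let $h_i(x)$ be the number of times that this walk passes through $x$. We show in Section~\ref{sec:varifold} that squared varifold distances converge, after normalization, to
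\begin{equation}
\Delta_0(i,j)=\|h_i-h_j\|^2=\int_\Gamma (h_i-h_j)^2\,d\ell .
\end{equation}
On a tree, $\Delta_0(i,j)=d(x_i,x_j)$. We call a matrix $\Delta$ \emph{$\eta$-accurate} if its entries are squared distances between points of a Hilbert space and $|\Delta(i,j)-\Delta_0(i,j)|\le\eta$ for all $i,j$. The error is otherwise arbitrary. It accounts both for the positive bandwidth and for perturbations of the curves. Our algorithms receive $\Delta$, the bound $\eta$ and an integer $K\ge2$ that bounds all the parameters of the model. They see neither the curves nor the positions.

\begin{assumption}\label{A1}
The network has size at most $K$. That is, $1\le|E|\le K$, and $1/K\le\ell_e\le K$ for every edge $e$.
\end{assumption}

\begin{assumption}\label{A2}
Cells are observed at all stages of their life. A life $\omega$ is a random directed walk from the root, made of at most $K$ whole edges, with an arbitrary law $\bP$. A cell is a pair $(\omega,t)$ with $0\le t\le\ell(\omega)$, and its history is the initial part of $\omega$ of length $t$. The cells $1,\dots,N$ are independent, with a common density $p(\omega,t)\in[1/K,K]$ with respect to $\bP(d\omega)\,dt$.
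\end{assumption}

A \emph{turn} at a node is a pair $(e,e')$ of an incoming and an outgoing edge. A life takes this turn if it traverses $e'$ right after $e$. We give the root a fictitious incoming edge $o$, and say that a life takes the turn $(o,e')$ if it starts with $e'$.

\begin{assumption}\label{A3}
Cells mix at every node. For each node, consider the graph whose vertices are the incident edges, including $o$ at the root, and whose links are the turns taken with probability at least $1/K$. This graph is connected.
\end{assumption}

Assumption~\ref{A2} allows the choices of a cell to depend on its whole past, and allows the sampling to be biased. Assumption~\ref{A3} implies that every edge is used with probability at least $1/K$. Apart from the value of $K$, it is necessary. Indeed, unused edges are invisible. If all edges are used but the turns of positive probability leave several components at some node, we can split this node into one node per component. This changes the topology of $\Gamma$ and leaves $\Delta_0$ unchanged.
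\medbreak
In our second scenario, which replaces Assumptions~\ref{A2} and~\ref{A3}, the network is acyclic. A \emph{lineage} is a directed path from the root to a leaf, that is, to a node without outgoing edges. The histories of the cells $1,\dots,N$ are lineages $P_1,\dots,P_N$, and an additional cell $0$ sits at the root, so that $h_0=0$. We identify a lineage with its indicator vector in $\{0,1\}^E$.

\begin{assumption}\label{A4}
The observed lineages are rich. For every polynomial $F$ of degree at most two on $\bR^E$ and every lineage $P$, we have
\begin{equation*}
|F(P)|\le K\max_{1\le i\le N}|F(P_i)|.
\end{equation*}
\end{assumption}

This condition is deterministic, and is preserved when cells are added. Proposition~\ref{prop:markov} derives it from a Markov model. Degree one would not be enough. Take three pairs of parallel unit edges in series, and the four lineages that choose the second edge an even number of times. They span all eight lineages linearly. Yet they have length $3$ and pairwise overlap $1$, exactly like the lineages of a tree with a stem of length $1$ and four terminal edges of length $2$.

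\section{Varifold distances between walks on a network}\label{sec:varifold}
Following \cite{kaltenmark,mct}, we represent an oriented curve $X$ with unit tangent $\vec t$ by an element $\mu_X$ of a Hilbert space $W^*$ in which
\begin{equation}
\langle\mu_X,\mu_Y\rangle_{W^*}=\iint_{X\times Y}e^{-\|x-y\|^2/\sigma_x^2}\,e^{-\|\vec t(x)-\vec t(y)\|^2/\sigma_t^2}\,ds(x)\,ds(y),
\end{equation}
where $ds$ is arc length. The varifold $\mu_i$ of a history is the sum of the varifolds of its successive arcs. We write $\kappa$ for the curvature of the edges.

\begin{proposition}\label{prop:limit}
Let $\sigma_x\to0$ and $\sigma_x/\sigma_t\to c\in[0,\infty)$, and measure lengths on $\Gamma$ by $d\ell=(1+c^2\kappa^2)^{-1/2}ds$. Then
\begin{equation}
\frac{1}{\sqrt\pi\,\sigma_x}\|\mu_i-\mu_j\|_{W^*}^2\longrightarrow\Delta_0(i,j),
\end{equation}
uniformly over all pairs of histories with at most $K$ edges.
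\end{proposition}

\begin{proof}
Each history is a sum of at most $K$ initial arcs of edges. By bilinearity, it suffices to prove the uniform convergence of
\begin{equation*}
J(s,s')=(\sqrt\pi\,\sigma_x)^{-1}\langle\mu_{\gamma[0,s]},\mu_{\gamma'[0,s']}\rangle_{W^*}
\end{equation*}
to the length shared by the two arcs, where $\gamma,\gamma'$ are edges parameterized by arc length. Write $J=\int_0^sI(u)\,du$, where $I(u)$ is the normalized inner integral over $v\in[0,s']$. A simple regular arc is bi-Lipschitz, so $I$ is bounded independently of the bandwidths. If the edges are distinct, then $I(u)\to0$ for all but finitely many $u$. If they are equal, the substitution $v=u+\sigma_x\xi$ and dominated convergence give $I(u)\to(1+c^2\kappa(u)^2)^{-1/2}$ for $0<u<s'$, and $I(u)\to0$ for $u>s'$. This proves pointwise convergence of $J$. Since $J$ is monotone in each variable and its limit is continuous, the convergence is uniform. \qed
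\end{proof}

For fixed $\sigma_t$, the length $\ell$ is the usual arc length. For any $\eta>0$, the normalized varifold distances are thus $\eta$-accurate below a bandwidth that does not depend on the number of cells. From now on, the embedding plays no role.

\section{Construction of the network from a snapshot}
We can now state our first result.

\begin{theorem}\label{thm:snapshot}
There are an absolute constant $C$ and a polynomial-time algorithm with the following property. Let Assumptions~\ref{A1}, \ref{A2} and~\ref{A3} hold, let $N\ge2$, and suppose that
\begin{equation*}
\zeta:=K^C\Bigl(\eta+\frac{\log N}{N}\Bigr)\le1.
\end{equation*}
With probability at least $1-1/N$, for every $\eta$-accurate matrix $\Delta$, the algorithm returns a metric graph $\widehat\Gamma$ and points $\widehat x_1,\dots,\widehat x_N\in\widehat\Gamma$ for which there is a homeomorphism $\psi:\Gamma\to\widehat\Gamma$ such that $\psi$ and $\psi^{-1}$ are $(1+\zeta)$-Lipschitz and each $\widehat x_i$ is within distance $\zeta$ of $\psi(x_i)$.
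\end{theorem}

In this section, $a\lesssim b$ means $a\le K^{O(1)}b$ with an absolute exponent. The constant $C$ is chosen last, large compared with all such exponents.

Let us first fix some notation. Functions on $\Gamma$ are read as flows along the directed edges. Let $H\subset L^2(\Gamma)$ be the space of \emph{circulations}, that is, of functions that are constant on each edge and have equal inflow and outflow at each node. If $\varphi$ is Lipschitz on $\Gamma$, and $\varphi'$ is its derivative along the directed edges, then
\begin{equation}\label{eq:stokes}
\langle h_i,\varphi'\rangle=\varphi(x_i)-\varphi(r),\qquad \langle c,\varphi'\rangle=0\quad(c\in H).
\end{equation}
Let $g$ be the signed indicator of a shortest path from $y$ to $x$, and let $u$ be its orthogonal projection onto $H^\perp$. Then $u$ is the unit electrical current between the two points, and $R(x,y)=\|u\|^2$ is their \emph{effective resistance}. It is classical that $R$ is a metric, that $|u|\le1$, and that $u=\varphi'$ for a function $\varphi$, which is therefore $1$-Lipschitz \cite{lyons}. For $x=x_i$ and $y=x_j$, the function $h_i-h_j-g$ is the signed count of a closed walk. Hence $h_i-h_j-u\in H$, and
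\begin{equation}\label{eq:hodge}
\Delta_0(i,j)=R(x_i,x_j)+\|h_i-h_j-u\|^2 .
\end{equation}
Only the first term is a function of the positions. Our task is to remove the second term without knowing $H$.

A ball of radius $\rho$ meets each edge in at most three intervals, and has total length at most $4K\rho$. With $d=d(x,y)$, we have
\begin{equation}\label{eq:Rd}
\max\Bigl(\frac{d}{4K},\,d-Kd^2\Bigr)\le R(x,y)\le d.
\end{equation}
Indeed, $\|g\|^2=d$, and the projection of $g$ onto $H$ has squared norm at most $\sum_e(\int_eg)^2/\ell_e\le Kd^2$. Moreover, $\varphi=(d-d(x,\cdot))_+$ satisfies $\langle u,\varphi'\rangle=d$ and $\|\varphi'\|^2\le4Kd$, so that $d^2\le4Kd\,R(x,y)$.

The theorem follows from three lemmas. The first contains all the probability.

\begin{lemma}\label{lem:sample}
Let $B=K^{C_0}$ for a large absolute constant $C_0$, and let $\varepsilon=\eta+B\log N/N$. With probability at least $1-1/N$, the following hold.
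\begin{enumerate}
\item[(a)] Every subarc of an edge of length $\varepsilon$ contains a cell.
\item[(b)] Every ball of radius $\rho\ge\varepsilon$ contains at most $B\rho N$ cells.
\item[(c)] There is a set $\cM$ of disjoint pairs $(k,l)$ of cells such that $h_k-h_l=c_{kl}+g_{kl}$, where $c_{kl}\in H$, $\|c_{kl}\|_\infty\le K$, and $g_{kl}$ is the signed indicator of an arc of length at most $\varepsilon$ from $x_l$ to $x_k$. Moreover, every $c\in H$ with $\|c\|_\infty\le K+1$ can be written as
\begin{equation*}
c=\sum_{(k,l)\in\cM}\beta_{kl}c_{kl},\qquad|\beta_{kl}|\le B/N.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Mark each cell independently with probability $1/(Kp(\omega,t))$, so that marked cells are distributed according to the measure $K^{-1}\bP(d\omega)\,dt$. On $\Gamma$, the position of a cell has density at most $K^2$, and its marked part has density at least $K^{-2}$. Put $\varepsilon_0=B\log N/N$ and cut the edges into intervals of lengths between $\varepsilon_0/4$ and $\varepsilon_0/2$. By Chernoff's inequality, with probability at least $1-1/(2N)$, each interval contains a marked cell and at most $K^2\varepsilon_0N$ cells. This gives (b), and it gives (a) even for the marked cells alone.
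\medbreak
On each edge, sort the marked cells by position and pair the first with the second, the third with the fourth, and so on. This defines $\cM$. Let $Y_k\in\mathbb N^E$ count the edges that cell $k$ has completed. For a pair on $e$, both $Y_k$ and $Y_l$ count walks from the root to the tail of $e$. Thus $c_{kl}=Y_k-Y_l$ gives the first part of (c).

Given that a cell is marked and lies on $e$, its position is independent of its life and of the traversal of $e$ in which it is engaged. Each such traversal has a weight proportional to $\bP(d\omega)$. In particular, sorting does not affect the law of these variables. Let $\bar Y_e$ be the mean of $Y$ for such a cell.

Consider a turn $\tau=(e,e')$ of probability at least $1/K$, with $e\ne o$. Let $\bar Y_\tau$ be the mean of $Y$ for a marked cell on $e$ whose life continues with $e'$. The mean of $Y$ for a marked cell on $e'$ that has just come from $e$ is then $\bar Y_\tau+\one_e$, because both means weigh each occurrence of $\tau$ by $\bP(d\omega)$. Take the average of $c_{kl}$ over the pairs on $e'$ in which $k$ has just come from $e$, and subtract its average over the pairs on $e$ in which $k$ continues with $e'$. The result $\widehat b_\tau$ belongs to $H$, and it estimates
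\begin{equation*}
b_\tau=(\bar Y_\tau+\one_e-\bar Y_{e'})-(\bar Y_\tau-\bar Y_e)=\bar Y_e+\one_e-\bar Y_{e'}.
\end{equation*}
For $e=o$ we keep only the first average, and the last formula holds with $\bar Y_o=\one_o=0$. A cell is marked and lies on a given edge with probability at least $K^{-3}$, and each of the conditions imposed on $k$ has conditional probability at least $K^{-2}$. Given which pairs enter an average, its terms are independent and bounded by $K$. By the inequalities of Chernoff and Hoeffding, outside an event of probability $K^{O(1)}\exp(-N/K^{O(1)})\le1/(2N)$, every average has at least $N/(10K^5)$ terms and
\begin{equation*}
\|\widehat b_\tau-b_\tau\|_\infty\le1/(4K^2)\quad\text{for all these turns }\tau.
\end{equation*}

Finally, choose a spanning tree of the graph of Assumption~\ref{A3} at each node. These trees contain at most $2K$ turns in total. Let $c\in H$, and put $c_o=0$. Since inflow equals outflow, there are unique numbers $c_\tau$ on these turns with $\sum_{e'}c_{(e,e')}=c_e$ and $\sum_ec_{(e,e')}=c_{e'}$. Each is a signed sum of at most $K$ values of $c$. Therefore
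\begin{equation*}
\sum_\tau|c_\tau|\le2K^2\|c\|_\infty,\qquad
\sum_\tau c_\tau b_\tau=\sum_ec_e(\bar Y_e+\one_e)-\sum_{e'}c_{e'}\bar Y_{e'}=c.
\end{equation*}
The linear map $c\mapsto\sum_\tau c_\tau\widehat b_\tau$ sends $H$ into $H$ and is within $1/2$ of the identity for the supremum norm. Its inverse thus has norm at most $2$. It follows that every $c\in H$ is a combination of the $c_{kl}$ with coefficients at most $40K^7\|c\|_\infty/N$, which completes (c). \qed
\end{proof}

We work from now on under the conclusions of Lemma~\ref{lem:sample}. For $\gamma\in\bR^N$ with zero sum, let $Q(\gamma)=-\frac12\sum_{k,l}\gamma_k\gamma_l\Delta(k,l)$. This quadratic form is convex, and
\begin{equation}\label{eq:Q}
\Bigl|Q(\gamma)-\bigl\|\textstyle\sum_k\gamma_kh_k\bigr\|^2\Bigr|\le\tfrac12\eta\|\gamma\|_1^2\le2B^2\varepsilon\qquad\text{if }\|\gamma\|_1\le2B.
\end{equation}
Writing $\one_i$ for the $i$th basis vector of $\bR^N$, we introduce the corrected dissimilarity
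\begin{equation}
D(i,j)=\min\Bigl\{Q(\one_i-\one_j-\alpha):\ \textstyle\sum_k\alpha_k=0,\ \|\alpha\|_\infty\le B/N\Bigr\},
\end{equation}
and we let $\widehat\cM$ be the set of pairs with $D(i,j)\le3B^2\varepsilon$.

\begin{lemma}\label{lem:neighbors}
The set $\widehat\cM$ contains $\cM$, and $d(x_i,x_j)\le80KB^2\varepsilon$ for all $(i,j)\in\widehat\cM$.
\end{lemma}

\begin{proof}
Let $(i,j)\in\cM$. Write $c_{ij}=\sum\beta_{kl}c_{kl}$ as in (c), and take $\alpha=\sum\beta_{kl}(\one_k-\one_l)$. This vector is admissible because the pairs are disjoint, and $\sum|\beta_{kl}|\le B/2$. We obtain
\begin{equation*}
\bigl\|h_i-h_j-\textstyle\sum_k\alpha_kh_k\bigr\|=\bigl\|g_{ij}-\sum\beta_{kl}g_{kl}\bigr\|\le B\sqrt\varepsilon,
\end{equation*}
so that $D(i,j)\le3B^2\varepsilon$ by \eqref{eq:Q}.

Conversely, let $(i,j)\in\widehat\cM$. By \eqref{eq:Q}, there is an admissible $\alpha$ such that $z=h_i-h_j-\sum_k\alpha_kh_k$ has $\|z\|^2\le5B^2\varepsilon$. Put $\rho=\min(d(x_i,x_j),1/(2B^2))$ and $\varphi=(\rho-d(x_i,\cdot))_+$. If $\rho\ge\varepsilon$, then \eqref{eq:stokes} and (b) give
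\begin{equation*}
\langle z,\varphi'\rangle=\rho-\sum_k\alpha_k\varphi(x_k)\ge\rho-\frac BN\cdot\rho\cdot B\rho N\ge\frac\rho2 .
\end{equation*}
As $\|\varphi'\|^2\le4K\rho$, the Cauchy--Schwarz inequality yields $\rho\le80KB^2\varepsilon$. This bound also holds if $\rho<\varepsilon$. It is smaller than $1/(2B^2)$ by the choice of $C$, so $\rho=d(x_i,x_j)$. \qed
\end{proof}

Differences between neighboring cells are nearly circulations, and we use them to cancel the second term of \eqref{eq:hodge}. Define
\begin{equation}
\widehat R(i,j)=\min\Bigl\{Q\Bigl(\one_i-\one_j-\sum_{(k,l)\in\widehat\cM}\beta_{kl}(\one_k-\one_l)\Bigr):\ \|\beta\|_1\le B/2\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:resistance}
Let $\delta=200KB^3\varepsilon$. Then $|\widehat R(i,j)-R(x_i,x_j)|\le\delta/2$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $u=\varphi'$ be the current in \eqref{eq:hodge}, let $R=\|u\|^2$, and let $z_\beta=h_i-h_j-\sum\beta_{kl}(h_k-h_l)$. The circulation $h_i-h_j-u$ is bounded by $K+1$. The coefficients $\beta$ that (c) provides for it are admissible, and they give $z_\beta=u-\sum\beta_{kl}g_{kl}$. Since $|\langle u,g_{kl}\rangle|\le\varepsilon$, we get
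\begin{equation*}
\|z_\beta\|^2\le R+B\varepsilon+B^2\varepsilon/4.
\end{equation*}
On the other hand, $\varphi$ is $1$-Lipschitz. For any admissible $\beta$, Lemma~\ref{lem:neighbors} thus gives
\begin{equation*}
\langle z_\beta,u\rangle=R-\sum\beta_{kl}\bigl(\varphi(x_k)-\varphi(x_l)\bigr)\ge R-40KB^3\varepsilon,
\end{equation*}
and hence $\|z_\beta\|^2\ge2\langle z_\beta,u\rangle-\|u\|^2\ge R-80KB^3\varepsilon$. We conclude with \eqref{eq:Q}. \qed
\end{proof}

It remains to pass from resistances to the graph. We combine the annulus test of Aanjaneya et al.~\cite{aanjaneya} with the classical recovery of a Laplacian from its resistances (see, e.g., \cite{hoskins}).

\begin{proof}[of Theorem~\ref{thm:snapshot}]
The matrices $D$ and $\widehat R$ are computed by convex quadratic programming. By the choice of $C$, the number $\delta$ is smaller than any power of $1/K$ that we need below. In particular, \eqref{eq:Rd} and Lemma~\ref{lem:resistance} show that
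\begin{equation}\label{eq:local}
|\widehat R(i,j)-d(x_i,x_j)|\le\delta\quad\text{whenever either quantity is at most }100\delta.
\end{equation}

We start by locating the \emph{junctions}, that is, the nodes of $\Gamma$ whose undirected degree is not two. Let $A_i=\{j:|\widehat R(i,j)-20\delta|\le2\delta\}$. Call $i$ \emph{regular} if $A_i$ contains two cells, but not three, whose mutual values of $\widehat R$ are all at least $20\delta$. Otherwise call it \emph{singular}. By \eqref{eq:local}, the cells of $A_i$ lie at distances between $17\delta$ and $23\delta$ from $x_i$, and $A_i$ contains all cells at distances between $19\delta$ and $21\delta$. If there is no junction within $23\delta$ of $x_i$, then by (a) the set $A_i$ consists of two nonempty groups, of diameter at most $6\delta$ and at least $34\delta$ apart, so $i$ is regular. If $x_i$ is within $\varepsilon$ of a junction, there is one such group on each incident edge, and the groups are at least $30\delta$ apart, so $i$ is singular. Thus every singular cell is within $23\delta$ of a junction, and every junction is within $\varepsilon$ of a singular cell.
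\medbreak
Next, put $\lambda=1/(100K^2)$. Select greedily a maximal set $S$ of cells whose mutual values of $\widehat R$ are at least $\lambda$, scanning the singular cells first. Junctions are at least $1/K$ apart, so by \eqref{eq:Rd} exactly one singular cell is selected near each junction. Let $S^*\subset\Gamma$ consist of the positions of the selected cells, with each singular cell moved to its junction. By \eqref{eq:Rd} and (a), the points of $S^*$ are at least $\lambda/2$ apart, and every point of $\Gamma$ is within $1/(20K)$ of $S^*$. Hence $S^*$ cuts $\Gamma$ into $K^{O(1)}$ arcs, of lengths between $\lambda/2$ and $1/(10K)$. Since every cycle has length at least $1/K$, these arcs form a simple graph on $S^*$. Let $L$ be its Laplacian, the conductance of an arc being the inverse of its length. We have $\|L\|\lesssim1$.
\medbreak
Finally, fix $s_0\in S^*$ and set
\begin{equation*}
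\Phi(x,y)=\tfrac12\bigl(R(x,s_0)+R(y,s_0)-R(x,y)\bigr).
\end{equation*}
This is the potential at $x$ when a unit current enters at $y$ and leaves at the grounded point $s_0$. Consequently, the matrix $\Phi_*$ of its values on $S^*\setminus\{s_0\}$ is the inverse of the corresponding block of $L$. Since $R$ is a metric bounded by $d$, the values of $\widehat R$ on $S$ give $\Phi_*$ up to $O(\delta)$ in each entry. As $\|\Phi_*^{-1}\|\lesssim1$, inversion gives this block, and then $L$ through its zero row sums, with an error $\lesssim\delta$. The conductances are either $0$ or at least $10K$. Thresholding therefore recovers the graph on $S^*$ exactly, and its lengths with a relative error $\lesssim\delta$. This is $\widehat\Gamma$, and $\psi$ is the map that is affine on each arc.

For $y\in S^*$, the function $\Phi(\cdot,y)$ is affine on each arc. Applying $\Phi_*^{-1}$ to the vector $(\Phi(x_i,y))_y$ thus gives the barycentric coordinates of $x_i$ on its arc, the coordinate at $s_0$ being fixed by their sum. Using $\widehat R$, we obtain them with an error $\lesssim\delta$. We let $\widehat x_i$ be a point of $\widehat\Gamma$ whose barycentric coordinates are closest to this estimate. Its distance to $\psi(x_i)$ is $\lesssim\delta$. Since $\delta\lesssim\eta+\log N/N$, the theorem follows. \qed
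\end{proof}

The rate is optimal up to the factor $K^C$ and the logarithm, already for uniform cells on a single edge. Stretching a unit edge to length $1+\eta$ changes $\Delta_0$ by at most $\eta$. On an edge of length $1+1/N$, with probability at least $1/e$, all cells fall in the initial unit segment, and they are then distributed as on a unit edge.

\section{Construction of the network from terminal cells}
We turn to the second scenario. The \emph{cluster} of an edge $e$ is the vector $a_e\in\{0,1\}^N$ that indicates the cells whose lineage contains $e$. Let $\cA$ be the set of clusters, and let the \emph{weight} of $a\in\cA$ be the total length of the edges with $a_e=a$. Under Assumption~\ref{A4}, clusters are nonzero, and two edges have the same cluster only if they lie on the same lineages. For a tree, we recover the usual description by weighted clades.

\begin{theorem}\label{thm:terminal}
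There are an absolute constant $C$ and a randomized algorithm, running in time polynomial in $K$ and the size of the input, with the following property. Let $G$ be acyclic, let Assumptions~\ref{A1} and~\ref{A4} hold, and let $\eta\le(KN)^{-C}$. Given an $\eta$-accurate matrix on the cells $0,\dots,N$, the algorithm returns, with probability at least $1-1/(KN)$,
\begin{enumerate}
\item[(i)] the exact set $\cA$, and the weight of each cluster up to $(KN)^C\eta$;
\item[(ii)] an acyclic network with edge set $\cA$ whose lineages are exactly the sets $\{a_e:e\in P\}$, where $P$ ranges over all lineages of $G$.
\end{enumerate}
\end{theorem}

With the exact weights as lengths, the network in (ii) gives the same lengths and overlaps as $G$ to all lineages, sampled or not. The values of $\Delta_0$ on terminal cells therefore cannot tell it from $G$.

In this section, $a\lesssim b$ means $a\le(KN)^{O(1)}b$, and $C$ is again chosen last. The matrix $\Sigma(i,j)=\frac12(\Delta(0,i)+\Delta(0,j)-\Delta(i,j))$ is within $2\eta$, entry by entry, of
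\begin{equation}
\Sigma_0=\sum_{e\in E}\ell_e\,a_ea_e^{\mathsf T}.
\end{equation}
Let $U=\operatorname{span}\cA$ be the range of $\Sigma_0$, and let $\Pi$ be the orthogonal projector onto $U$. Merge the leaves of $G$ into one node, and join this node to the root by a return edge $o$ of length zero. Call the resulting graph $G^+$, and let $Z$ be its space of circulations. Completed by $o$, the lineages are the simple directed cycles of $G^+$, so they generate the cone of nonnegative circulations.

For $y\in\bR^N$, put $z(y)=\sum_iy_iP_i\in Z$, so that $z(y)_e=\langle y,a_e\rangle$. We claim that
\begin{equation}\label{eq:lift}
\text{every }z\in Z\text{ equals }z(y)\text{ for some }y\text{ with }\|y\|_1\le K(2K+1)\|z\|_\infty .
\end{equation}
Assumption~\ref{A4} for linear $F$ shows, by separation, that every lineage lies in the convex hull of the vectors $\pm KP_i$. Now add to $z$ at most $K$ lineages that cover all edges, each with coefficient $\|z\|_\infty$. The result is nonnegative, so it is a positive combination of lineages. The sum of the coefficients is its value on $o$, which is at most $(K+1)\|z\|_\infty$. This proves \eqref{eq:lift}.

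In particular, the $P_i$ span $Z$. Each $v\in U$ thus defines a unique linear form on $Z$ with $v(P_i)=v_i$, and $a_e$ defines the coordinate $z\mapsto z_e$. Since the kernel of $y\mapsto z(y)$ is $U^\perp$, we also obtain
\begin{equation}\label{eq:gap}
\|\Pi y\|\lesssim\max_{e\in E}|\langle y,a_e\rangle|\lesssim(y^{\mathsf T}\Sigma_0y)^{1/2}.
\end{equation}
The nonzero eigenvalues of $\Sigma_0$ are therefore bounded below by a known power of $1/(KN)$. By the Davis--Kahan inequality, the spectral projector $\widehat\Pi$ of $\Sigma$ for the eigenvalues above half of this bound satisfies $\|\widehat\Pi-\Pi\|\lesssim\eta$.

The theorem follows from two lemmas. The first finds some of the clusters. It rests on a stable, sampled form of the exactness of the first theta body of a two-level polytope \cite{gouveia}, and extracts binary vectors with a random objective as in \cite{kueng}.

\begin{lemma}\label{lem:basis}
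With probability at least $1-1/(KN)$, one can compute in polynomial time a basis of $U$ that consists of clusters.
\end{lemma}

\begin{proof}
We may take $\eta=(KN)^{-C}$. Let $\cB$ be the convex hull of the probability vectors $\bar a=a/\|a\|_1$, $a\in\cA$. For a positive semidefinite $N\times N$ matrix $X$ of trace one, define
\begin{equation*}
\pen(X)=\|(I-\widehat\Pi)X\|_F+\|(I-\widehat\Pi)\diag X\|.
\end{equation*}
Since clusters are binary, the matrix $X_a=aa^{\mathsf T}/\|a\|_1$ has diagonal $\bar a$, and $\pen(X_a)\lesssim\eta$. Conversely, let us show that for some $\Lambda=(KN)^{O(1)}$ and every such $X$,
\begin{equation}\label{eq:theta}
\dist(\diag X,\cB)\le\Lambda\,(\pen(X)+\eta).
\end{equation}
Put $t=\pen(X)+\eta$ and $v=\Pi\diag X$, and write $\Pi X\Pi=\sum_ku_ku_k^{\mathsf T}$ with $u_k\in U$. We have $\|X-\Pi X\Pi\|_F\lesssim t$ and $\|v-\diag X\|\lesssim t$. Hence the quadratic polynomial $F(P)=v(P)-\sum_ku_k(P)^2$ satisfies $|F|\lesssim t$ on the sample, and on all lineages by Assumption~\ref{A4}. The all-ones vector $\one$ belongs to $U$, as the sum of the clusters of the edges leaving the root. So for some $0\le t'\lesssim t$, the form $v+t'\one$ is nonnegative on all lineages, and hence on all nonnegative circulations. By Farkas' lemma, it is a nonnegative combination of clusters. It thus equals $sb$ with $b\in\cB$, and summing coordinates gives $|s-1|\lesssim t$. This proves \eqref{eq:theta}.
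\medbreak
Next, given a unit vector $y$ and a tolerance $\tau=(KN)^{-O(1)}\le1/N$, we show how to find a cluster $a$ such that $\bar a$ minimizes $\langle y,\cdot\rangle$ on $\cB$ up to $2\tau$. Let $\tilde y=y+\xi$, with $\xi$ uniform in $[-\tau,\tau]^N$. Then $\|\tilde y\|\le2$, and the objective changes by at most $\tau$ on $\cB$. It suffices to find the cluster $a$ for which $\langle\tilde y,\bar a\rangle$ is least. Two distinct normalized clusters differ by at least $1/N$ in some coordinate. Put $\gamma=\tau/(K^4N^2)$. Except with probability at most $K^2N\gamma/(2\tau)=1/(2K^2N)$, the values of $\tilde y$ on the normalized clusters are then pairwise more than $\gamma$ apart. In that case,
\begin{equation*}
\langle\tilde y,b-\bar a\rangle\ge\tfrac\gamma2\|b-\bar a\|\qquad\text{for all }b\in\cB.
\end{equation*}
Minimize the convex function $\Psi(X)=\langle\tilde y,\diag X\rangle+3\Lambda\pen(X)$ over the positive semidefinite matrices of trace one, up to $\eta$. This takes polynomial time, for instance by projected subgradient descent. Let $X$ be the result, and let $b$ be the point of $\cB$ closest to $\diag X$. By \eqref{eq:theta} and the previous display,
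\begin{equation*}
\Psi(X)\ge\langle\tilde y,\bar a\rangle+\tfrac\gamma2\|b-\bar a\|+\|\diag X-b\|-3\Lambda\eta.
\end{equation*}
Since $\Psi(X)\le\Psi(X_a)+\eta$, we get $\|\diag X-\bar a\|\lesssim\eta$, which is less than $1/(3N)$ by the choice of $C$. Thresholding $\diag X$ at $1/(2N)$ gives $a$ exactly.
\medbreak
Finally, suppose that we have found fewer than $\dim U=\operatorname{rank}\widehat\Pi$ independent clusters. Among the unit vectors orthogonal to them, take $y$ maximizing $\|\widehat\Pi y\|$. Then $\|\Pi y\|\ge1/2$. By \eqref{eq:gap}, some cluster has $|\langle y,\bar a\rangle|\ge3\tau$, for a tolerance $\tau$ as above that depends only on $K$ and $N$. Running the procedure with $y$ and with $-y$ therefore produces a cluster that is not orthogonal to $y$, and hence is independent of the previous ones. At most $2K$ runs are needed in total. \qed
\end{proof}

Lemma~\ref{lem:basis} uses only the range of $\Sigma_0$, and it finds only extreme clusters. On a tree, these are the terminal edges. The remaining edges are found by an extremal principle: among all ways of writing the overlaps as a weighted sum of squares of suitable integer forms, the true one has the \emph{largest} total weight. The Fourier analysis modulo two in the proof comes from the conorms of Conway and Sloane \cite{conway}, and was applied to graphs in \cite{chua}. Here it only certifies the optimum of a small linear program, and is never computed.

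Call a circulation \emph{unitary} if its entries lie in $\{0,\pm1\}$. In the rest of this section, we identify each linear form with its opposite.

\begin{lemma}\label{lem:longest}
Consider a directed graph with lengths $\ell_e\ge0$, and let $q(z)=\sum_e\ell_ez_e^2$ on its space of circulations. Let $\cL$ be a finite set of linear forms on this space, each of which takes integer values, not all even, on the integer circulations. Assume that the coordinate form of each edge of positive length is zero or belongs to $\cL$. Let $w(f)$ be the total length of the edges with coordinate form $f$. If $w':\cL\to[0,\infty)$ satisfies $\sum_{\cL} w'(f)\ge\sum_{\cL} w(f)$ and
\begin{equation*}
\Bigl|\sum_{f\in\cL}w'(f)f(z)^2-q(z)\Bigr|\le\varepsilon\qquad\text{for all unitary }z,
\end{equation*}
then $|w'(f)-w(f)|\le6|\cL|^2\varepsilon$ for all $f\in\cL$.
\end{lemma}

\begin{proof}
Write $[k]\in\{0,1\}$ for the parity of an integer $k$. On the finite group of integer circulations modulo two, consider the function
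\begin{equation*}
\Theta(z)=\sum_{f\in\cL}\bigl(w(f)-w'(f)\bigr)[f(z)].
\end{equation*}
Every element of this group has a unitary representative, because a subgraph with even degrees is an edge-disjoint union of cycles. For unitary $z$, we have $q(z)=\sum_fw(f)[f(z)]$, and so
\begin{equation}\label{eq:parity}
\Theta(z)\ge-\varepsilon+\sum_{f\in\cL}w'(f)\bigl(f(z)^2-[f(z)]\bigr)\ge-\varepsilon.
\end{equation}
Each $f$ is odd on exactly half of the group. The mean of $\Theta$ is thus $\frac12\sum_f(w(f)-w'(f))\le0$, and the mean of $|\Theta|$ is at most $2\varepsilon$.

Group the forms of $\cL$ into classes modulo two. Each class defines a nontrivial character $(-1)^f$. The Fourier coefficient of $\Theta$ at this character is $-\frac12$ times the sum of $w-w'$ over the class. Each such sum is therefore at most $4\varepsilon$ in absolute value. This settles the classes that contain no coordinate form, since $w$ vanishes on them. It also shows that $|\Theta|\le4|\cL|\varepsilon$ everywhere. By \eqref{eq:parity}, any form with $|f(z)|\ge2$ for some unitary $z$ then has $w'(f)\le2|\cL|\varepsilon$. Such a form is not a coordinate, so $w(f)=0$.

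Now let a class contain the coordinate form $f_0$ of an edge $e$. Suppose that a form $f$ of this class has $|f|\le1$ on all unitary circulations. By parity, $f$ vanishes on the signed cycles that avoid $e$, and these span the kernel of $f_0$. So $f$ is proportional to $f_0$, and evaluation on a cycle through $e$ gives $f=\pm f_0$. The previous bound thus applies to all other forms of the class, and $|w'(f_0)-w(f_0)|\le4\varepsilon+2|\cL|^2\varepsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:terminal}]
Let $A$ be the matrix whose columns are the clusters $a_{e_1},\dots,a_{e_m}$ of Lemma~\ref{lem:basis}. The coordinates $z_{e_1},\dots,z_{e_m}$ form a basis of the dual of $Z$, so the remaining edges form a spanning tree of $G^+$. The dual basis $c_1,\dots,c_m$ of $Z$ consists of the fundamental cycles of this tree, which are unitary. Let $\Omega_0(j,k)=\sum_e\ell_e(c_j)_e(c_k)_e$. Since $P_i=\sum_jA_{ij}c_j$, we have $\Sigma_0=A\Omega_0A^{\mathsf T}$. The $j$th row of the pseudoinverse $A^+$ is the shortest $y$ with $z(y)=c_j$, and its norm is $\lesssim1$ by \eqref{eq:lift}. Hence the entries of $\Omega=A^+\Sigma(A^+)^{\mathsf T}$ are within a known $\varepsilon_1\lesssim\eta$ of those of $\Omega_0$.
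\medbreak
We add the cycles one at a time. The space $Z_k=\operatorname{span}(c_1,\dots,c_k)$ is the circulation space of $G^+$ with $e_{k+1},\dots,e_m$ deleted, and $c_1,\dots,c_k$ is a basis of its integer circulations. Represent a form $f$ on $Z_k$ by its values $f_j=f(c_j)$, and let $w_k(f)$ be the total length of the edges whose coordinate restricts to the nonzero form $f$. Suppose that we know the support of $w_{k-1}$, which is empty for $k=1$. Let $\cL_k$ consist of the nonzero vectors obtained by appending $0$, $1$ or $-1$ to an element of this support or to the zero vector. Then $\cL_k$ contains the support of $w_k$, and $|\cL_k|\le3K+1$. Solve the linear program
\begin{equation}
\max_{w'\ge0}\ \sum_{f\in\cL_k}w'(f)\quad\text{subject to}\quad\Bigl|\sum_{f\in\cL_k}w'(f)f_if_j-\Omega(i,j)\Bigr|\le\varepsilon_1\quad(i,j\le k).
\end{equation}
It is bounded, and $w_k$ is feasible. A unitary circulation of $Z_k$ has coefficients in $\{0,\pm1\}$ in the basis $c_1,\dots,c_k$. Lemma~\ref{lem:longest} thus applies to any optimum, with $\varepsilon=2k^2\varepsilon_1$, and gives $|w'-w_k|\lesssim\eta$. The nonzero values of $w_k$ are at least $1/K$, so thresholding at $1/(2K)$ gives its support exactly. Only the support is passed on to the next step, so errors do not accumulate.

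At $k=m$, each form $f$ in the support gives the vector $Af=(f(P_i))_i$, which is a cluster up to sign. The sign is fixed by nonnegativity. This proves (i).
\medbreak
For (ii), contract in $G^+$ all but one of the edges of $E$ with any given cluster. Contraction projects the circulation space onto the remaining coordinates. The circulation space of the contracted graph is therefore
\begin{equation*}
Z'=\bigl\{\bigl((\langle y,a\rangle)_{a\in\cA},\langle y,\one\rangle\bigr):y\in\bR^N\bigr\},
\end{equation*}
which we now know exactly. Given a subspace that is the circulation space of some directed graph, one can construct such a graph in polynomial time; this is the recognition of network matrices \cite[Section~20.1]{schrijver}. In any directed graph, the simple directed cycles are the minimal supports of nonzero nonnegative circulations. The projection from $Z$ to $Z'$ only removes repeated coordinates, so the simple directed cycles of the constructed graph are the images of those of $G^+$. They all contain $o$, and they cover all edges. Deleting $o$ and any isolated nodes leaves the required network, rooted at the head of $o$. \qed
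\end{proof}

Let us finally show that richness requires only polynomially many cells, however many lineages there are. The last step of the proof is the usual argument for the stability of least squares \cite{cohen}.

\begin{proposition}\label{prop:markov}
Let $G$ be acyclic and let Assumption~\ref{A1} hold. Let $\nu$ be the law of a lineage generated by a Markov chain from the root. Suppose that each edge, and each pair of edges lying on a common lineage, is used with probability at least $1/K$ under $\nu$. Let $P_1,\dots,P_N$ be independent, with a common law $\nu'\ge\nu/K$. Then, with probability at least $1-K^2\exp(-N/(16K^4))$, Assumption~\ref{A4} holds with $2K^2$ in place of $K$.
\end{proposition}

\begin{proof}
Let $F$ have degree at most two, and reveal a lineage of law $\nu$ one edge at a time. When the past is $\pi$ and the edge $e$ is revealed, the conditional mean of $F$ changes by some $F_e(\pi)$. By the Markov property, the terms that are quadratic in $\pi$ cancel, so $F_e$ is affine. Conditionally on using $e$, the past is again a Markov path. Revealing it in the same way writes $F_e(\pi)=\theta_e+\sum_{e'\in\pi}\theta_{e'e}$ with constant coefficients. Martingale increments are orthogonal, so
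\begin{align*}
F(P)&=\theta+\sum_{e\in P}\theta_e+\sum_{e'\prec e\text{ in }P}\theta_{e'e},\\
\bE_\nu F^2&=\theta^2+\sum_e\nu(e\in P)\,\theta_e^2+\sum_{e'\prec e}\nu(e',e\in P)\,\theta_{e'e}^2,
\end{align*}
where $\theta=\bE_\nu F$ and $\prec$ denotes precedence along a lineage. The first identity holds for every lineage, since all have positive probability. By the Cauchy--Schwarz inequality,
\begin{equation*}
F(P)^2\le(1+K^2+K^3/2)\,\bE_\nu F^2\le2K^4\,\bE_{\nu'}F^2.
\end{equation*}
The polynomials of degree at most two define a space of functions on lineages of dimension at most $K^2$. Evaluating an orthonormal basis of this subspace of $L^2(\nu')$ at $P_i$ gives independent vectors with identity second moment and squared norm at most $2K^4$. The matrix Chernoff inequality \cite{tropp} states that for $N$ such vectors in dimension $m$, of squared norm at most $M$, the empirical second moment is at least $I/2$ except with probability $me^{-N/(8M)}$. On that event, $\bE_{\nu'}F^2\le2\max_iF(P_i)^2$ for all $F$, which proves the claim. \qed
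\end{proof}

For example, take $T$ successive layers of three states, with uniform transitions between consecutive layers and edges of unit length. There are $3^T$ lineages, and every edge or possible pair of edges has probability at least $1/81$. Theorem~\ref{thm:terminal} recovers all of these lineages from the distances between the root and $T^{O(1)}$ terminal cells.

\section{Conclusion}
We have shown that distance-based inference with varifolds extends from trees to networks, with polynomial costs in time, in the number of cells and in precision. When cells are sampled at all stages and mix at the nodes, two families of convex programs turn the varifold distances into effective resistances. These give the undirected topology, the lengths and the positions of the cells, whether or not there are cycles. When only the root and a rich sample of terminal cells are available, an acyclic network is still determined, as far as overlaps between lineages allow.

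The exponents of $K$ have not been optimized. As in \cite{mct}, we have not analyzed the estimation of histories from a noisy velocity field, whose effect enters our statements only through $\eta$. Reconstructing a network with directed cycles from its terminal cells alone, in polynomial time, remains open.

\end{document}
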